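# Smaller blocks without weaker bounds: generic and worst-case relaxations of quadratically constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxations of a nonconvex quadratically constrained quadratic program (QCQP) that use small semidefinite blocks usually give up part of the semidefinite programming (SDP) bound. We ask how large the blocks must be if nothing is to be given up, whatever the linear and constant terms. We consider $n$ variables and $m$ constraints, and assume that some nonnegative combination of the Hessians is positive definite. Let $\beta(m)=\lceil(\sqrt{8m+1}-1)/2\rceil$. For generic Hessians, finitely many blocks of order $\beta(m)+1$ suffice, however large $n$ is. If $n\ge\beta(m)$, then on a nonempty open set of Hessians no lifted semidefinite formulation can use smaller blocks. Genericity cannot be dropped, even when only the right-hand sides vary: for every $n\ge15$ we construct an instance with 28 constraints that needs a block of order greater than $n^{1/4}/4$. In particular, compact spectrahedra of dimension 28 have unbounded semidefinite extension degree. The results concern the order of the blocks, not running time.

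**Keywords** Nonconvex quadratic programming · Semidefinite programming · Second-order cone programming · Semidefinite extension degree

## 1 Introduction

The standard SDP relaxation of a QCQP in $n$ variables contains one linear matrix inequality (LMI) of order $n+1$. This block accounts for much of the cost of solving it, and many cheaper relaxations replace it by smaller cones.

Burer, Kim and Kojima [11] interpolate between second-order cone programming (SOCP) and SDP. They partition the variables and keep one small LMI for each part. Their experiments show a gain in speed and a loss in the bound. They leave open how the block structure determines the loss, and they suggest that overlapping blocks could reduce it.

We study the block order at which the loss can be removed entirely. As in [11], a relaxation is built from the Hessians alone. We call it *lossless* if it achieves the SDP bound for all linear and constant terms. Assuming that some nonnegative combination of the Hessians is positive definite, we prove three results.

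1. Overlapping blocks are optimal once index sets are replaced by subspaces. If any lifted semidefinite formulation with blocks of order $d$ is lossless, then so is one that imposes $X\succeq xx^T$ on finitely many subspaces of dimension at most $d-1$ (Theorem 1).
2. For generic Hessians, blocks of order $\beta(m)+1$ suffice, where $\beta(m)$ is the least $b$ with $b(b+1)/2\ge m$. For $n\ge\beta(m)$, this order is also necessary on a nonempty open set (Theorem 2). The threshold familiar from low-rank SDP therefore also governs a *convex* reformulation. For example, generic problems with three constraints need only $3\times3$ LMIs.
3. No function of $m$ works for all Hessians. There are purely quadratic problems with 28 constraints for which the epigraph of the SDP bound, as a function of the right-hand sides, needs a block of order greater than $n^{1/4}/4$. The same holds for certain compact spectrahedra of dimension 28 (Theorem 3).

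These results have limits. The number of blocks depends on the conditioning of the data. Under an eigenvalue gap we bound it by a quantity that is linear in $n$ but exponential in $m$ (Proposition 2). We therefore claim no faster algorithm, and we report no computations. The lower bounds concern exact reproduction of the SDP bound, not approximation.

### 1.1 Notation

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the real symmetric and positive semidefinite matrices, and $M\bullet N:=\operatorname{trace}(M^TN)$. The spectral norm is $\|M\|$, and $\lambda_b(M)$ is the $b$-th smallest eigenvalue. For a subspace $V\subseteq\mathbb R^n$, the cone $\mathbb S_+(V)$ consists of the members of $\mathbb S^n_+$ with range in $V$. A property is *generic* if it holds on an open set whose complement has measure zero. Standard facts on semialgebraic functions can be found in [7].

## 2 The problem and existing techniques

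For $m\ge1$, consider the QCQP

$$\begin{array}{ll}\text{minimize}&x^TA_0x+a_0^Tx\\ \text{subject to}&x^TA_ix+a_i^Tx+\alpha_i\le0\quad(i=1,\dots,m)\end{array}\tag{1}$$

and its SDP relaxation

$$\begin{array}{ll}\text{minimize}&A_0\bullet X+a_0^Tx\\ \text{subject to}&A_i\bullet X+a_i^Tx+\alpha_i\le0\quad(i=1,\dots,m),\qquad X\succeq xx^T.\end{array}\tag{2}$$

We call $A=(A_0,\dots,A_m)$ the *Hessians* and $(a_i,\alpha_i)$ the *linear data*. Put $A(y):=\sum_{i=0}^my_iA_i$ and $Q(x):=(x^TA_ix)_{i=0}^m$. The tuple $A$ is *definite* if $A(\hat y)\succ0$ for some $\hat y\ge0$. We may then take $\hat y>0$. One strictly convex constraint is enough for definiteness.

Define

$$\mathcal C:=\{z\in\mathbb R^{m+1}:\exists\,Y\succeq0\text{ with }z_i\ge A_i\bullet Y\text{ for all }i\},\qquad \mathcal S:=\{(x,z):z-Q(x)\in\mathcal C\}.$$

For definite $A$ the cone $\mathcal C$ is closed, because $\hat y^Tz\ge A(\hat y)\bullet Y$ bounds $Y$. When all $a_i=0$, it is the epigraph of the value of (2) as a function of $-\alpha$. Its dual cone is $\mathcal C^*=\{y\ge0:A(y)\succeq0\}$. We also use

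$$\mathcal L:=\operatorname{span}\{A_0,\dots,A_m\},\qquad\mathcal L_+:=\mathcal L\cap\mathbb S^n_+,\qquad\mathcal K:=\{A(y):y\ge0\}\cap\mathbb S^n_+ .$$

Any convex set $\mathcal R\subseteq\mathbb R^n\times\mathbb R^{m+1}$ gives a problem

$$\begin{array}{ll}\text{minimize}&z_0+a_0^Tx\\ \text{subject to}&z_i+a_i^Tx+\alpha_i\le0\quad(i=1,\dots,m),\qquad(x,z)\in\mathcal R.\end{array}\tag{3}$$

The choice $\mathcal R=\mathcal S$ gives (2). We call $\mathcal R$ a *relaxation* if it contains $(x,Q(x))$ for all $x$ in some nonempty open set. This allows constructions that are valid only on a box. A relaxation is *lossless* if, for all linear data, the value of (3) is at least that of (2).

Following Averkov [4], the *semidefinite extension degree* $\operatorname{sxdeg}(\mathcal R)$ is the least $d\ge1$ such that $\mathcal R$ is a projection of a set defined by finitely many LMIs of order at most $d$. Second-order cone constraints can be written with $d=2$.

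**Small-block relaxations.** Kim and Kojima [16] derived SOCP relaxations of (1) by splitting each Hessian into convex and concave parts. In [11] one chooses a partition $C_1,\dots,C_r$ of the indices and matrices $B_i\succeq0$ with $A_i-B_i$ block diagonal, and imposes

$$z_i\ge(A_i-B_i)\bullet X+x^TB_ix,\qquad X_{C_jC_j}\succeq x_{C_j}x_{C_j}^T,\qquad\operatorname{diag}(X)\le x.$$

This is a relaxation in our sense, of extension degree at most $1+\max_j|C_j|$. Our lower bounds apply to it for every partition and every splitting.

Small blocks are known to lose nothing for specially structured data. Examples are chordal sparsity patterns with small cliques [1, 15] and simultaneously diagonalizable Hessians [6, 29]; see [28] for weaker forms of diagonalizability. Our upper bound assumes no such structure.

**Low rank.** Barvinok [5] and Pataki [17] showed that a solvable SDP with $m$ linear constraints has an optimal solution of rank $k$ with $k(k+1)/2\le m$. This underlies the nonconvex Burer–Monteiro method [10, 12]. It does not by itself produce small LMIs, because the range of the solution moves through a continuum of subspaces as the data vary.

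**Extension degree.** Fawzi [13] proved $\operatorname{sxdeg}(\mathbb S^3_+)=3$, and Averkov [4] proved $\operatorname{sxdeg}(\mathbb S^k_+)=k$. These bounds and their extension in [20] come from facial structure, and they grow at most linearly with the dimension. Approximation by small blocks is studied in [25].

In the other direction, Scheiderer proved that $\operatorname{sxdeg}\le2$ for closed convex semialgebraic sets in the plane [22] and for Nash-smooth hyperbolicity cones [24]. He also proved $\operatorname{sxdeg}\le1+\lfloor m/2\rfloor$ for closed convex hulls of semialgebraic curves in $\mathbb R^m$ [23]. Generic spectrahedra of dimension at least three can have singular boundary points, and Corollary 1 covers them. Theorem 3 shows that no bound in terms of dimension holds for all spectrahedra.

## 3 Lossless relaxations with small blocks

We say that subspaces $V_1,\dots,V_r$ *cover* a set of matrices if the set lies in

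$$\mathbb S_+(V_1)+\dots+\mathbb S_+(V_r).$$

The *width* of the set is the least $b$ for which finitely many subspaces of dimension at most $b$ cover it. Width is invariant under congruence. We write $w(A)$ for the width of $\mathcal K$. With coordinate subspaces this notion is the factor width of [9]. General sums of this form serve as inner approximations of $\mathbb S^n_+$ in [2, 19].

### 3.1 A simple case

Suppose that $M\succeq0$ has nullity one. After reordering, deleting the first row and column leaves a positive definite matrix. If that matrix were diagonal, $M$ would be an arrow matrix, and the planes $\operatorname{span}\{e_1,e_j\}$ would cover it [1]. This is dual to the completion result used in [11].

The matrices near a positive definite matrix cannot all be diagonalized at once. However, they are all nonnegative combinations of one fixed, redundant list of rank-one matrices. The next lemma shows that redundancy does no harm. With $k=1$, it implies that the positive semidefinite matrices near $M$ form a set of width at most two.

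**Lemma 1** *Let $M=\begin{pmatrix}M_{11}&M_{21}^T\\M_{21}&M_{22}\end{pmatrix}\succeq0$, where $M_{11}$ has order $k$ and $0\le k<n$. Suppose that $M_{22}=\sum_{l=1}^q\mu_lg_lg_l^T$ with $q\ge1$ and $\mu_l\ge0$. Then the subspaces $\mathbb R^k\times\mathbb Rg_l$ cover $M$.*

*Proof* Since $M\succeq0$, we have $M_{21}=M_{22}W$ for some $W$, and $S:=M_{11}-W^TM_{22}W\succeq0$. Hence

$$M=\begin{pmatrix}S&0\\0&0\end{pmatrix}+\sum_l\mu_l\begin{pmatrix}W^Tg_l\\g_l\end{pmatrix}\begin{pmatrix}W^Tg_l\\g_l\end{pmatrix}^T.\qquad\square$$

The subspaces depend only on the vectors $g_l$, although $W$ depends on $M$.

### 3.2 The subspace relaxation

Let the rows of $P_j$ form a basis of $V_j$, and define

$$\mathcal R_V:=\{(x,z):\exists\,X\in\mathbb S^n\text{ with }z_i\ge A_i\bullet X\ \ \forall i,\quad P_j(X-xx^T)P_j^T\succeq0\ \ \forall j\}.\tag{4}$$

By the Schur complement, the $j$-th matrix constraint is an LMI of order $\dim V_j+1$.

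**Proposition 1** *If $A$ is definite and $V_1,\dots,V_r$ cover $\mathcal K$, then $\mathcal R_V=\mathcal S$. Consequently $\operatorname{sxdeg}(\mathcal S)\le w(A)+1$ and $\operatorname{sxdeg}(\mathcal C)\le w(A)$.*

*Proof* Clearly $\mathcal S\subseteq\mathcal R_V$. Let $(x,z,X)$ satisfy (4) and let $y\in\mathcal C^*$. Write $A(y)=\sum_jP_j^TS_jP_j$ with $S_j\succeq0$. Then

$$y^T(z-Q(x))\ge A(y)\bullet(X-xx^T)=\sum_jS_j\bullet P_j(X-xx^T)P_j^T\ge0.$$

So $z-Q(x)\in\mathcal C^{**}=\mathcal C$. Setting $x=0$ in (4) represents $\mathcal C$ by LMIs of orders $\dim V_j$. □

The full matrix $X$ is not needed in (4). For definite $A$ the cone $\mathcal K$ spans $\mathcal L$, so each $A_i\bullet X$ is a linear function of the blocks $P_jXP_j^T$. Also, since the set $\mathcal S$ itself is reproduced, linear constraints on $x$ may be added without being counted in $m$.

To compare (4) with arbitrary formulations, we use a known consequence of conic duality; see [14] and [22, Sect. 2]. We include the proof.

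**Lemma 2** *Let $\operatorname{sxdeg}(\mathcal R)\le d$, and let $\pi:\Omega\to\mathcal R$ be a semialgebraic map. There are finitely many spaces $\mathcal U_j$ of semialgebraic functions on $\Omega$, each of dimension at most $d$, with the following property. For every affine function $f\ge0$ on $\mathcal R$, the function $f\circ\pi$ is a finite sum of squares of members of $\bigcup_j\mathcal U_j$.*

*Proof* Write $\mathcal R$ as a projection of $\mathcal F=\{u:L_j(u)\succeq0\ \forall j\}$, with each $L_j$ of order at most $d$. Let $u^0$ be relatively interior to $\mathcal F$. Then $\ker L_j(u^0)\subseteq\ker L_j(u)$ on the affine hull of $\mathcal F$. After restricting to this hull and removing these kernels, the system is strictly feasible. By duality, $f=\gamma+\sum_jG_j\bullet L_j(u)$ on $\mathcal F$, for some $\gamma\ge0$ and $G_j\succeq0$.

Choose a semialgebraic map $u:\Omega\to\mathcal F$ lying over $\pi$, and put $F_j(x):=L_j(u(x))^{1/2}$. These functions do not depend on $f$. Then $f\circ\pi$ equals $\gamma$ plus the sum of the squared entries of the matrices $F_jG_j^{1/2}$. Each such entry lies in the span of the entries of one row of $F_j$. Take these spans, together with the space of constants. □

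**Theorem 1** *For definite $A$, the least semidefinite extension degree of a lossless relaxation is $w(A)+1$. It is attained by a relaxation of the form* (4).

*Proof* Proposition 1 gives the upper bound. Now let $\mathcal R$ be lossless with $\operatorname{sxdeg}(\mathcal R)=d$. We claim that, for $y\in\mathcal C^*$, $M=A(y)$ and $p\in\mathbb R^n$,

$$y^Tz-2p^TMx+p^TMp\ge0\quad\text{on }\mathcal R.\tag{5}$$

By adding a small multiple of $\hat y$, scaling and taking limits, we may assume $y_0=1$. Given $(\bar x,\bar z)\in\mathcal R$, choose $a_0=-2Mp$, and $a_i=0$, $\alpha_i=-\bar z_i$ for $i\ge1$. The value of (3) is at most $\bar z_0-2p^TM\bar x$. Every feasible point of (2) has objective value at least

$$M\bullet X-2p^TMx-\sum_{i\ge1}y_i\bar z_i\ \ge\ -p^TMp-\sum_{i\ge1}y_i\bar z_i.$$

Losslessness now gives (5).

Apply Lemma 2 to $\pi(x)=(x,Q(x))$ on an open ball. Shrink the ball so that all members of all $\mathcal U_j$ are analytic on it, and discard the spaces that vanish there. Choose $p$ in the ball so that each remaining $\mathcal U_j$ has a member that is nonzero at $p$. Then

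$$V_j:=\{\nabla\phi(p):\phi\in\mathcal U_j,\ \phi(p)=0\}$$

has dimension at most $d-1$.

For $M\in\mathcal K$, Lemma 2 and (5) give $(x-p)^TM(x-p)=\sum_l\phi_l(x)^2$ with $\phi_l\in\bigcup_j\mathcal U_j$. Every $\phi_l$ vanishes at $p$. Comparing second-order terms yields $M=\sum_l\nabla\phi_l(p)\nabla\phi_l(p)^T$. So the $V_j$ cover $\mathcal K$, and $w(A)\le d-1$. □

The device of expanding a sum of squares at a general point comes from Scheiderer [21].

### 3.3 How to choose the subspaces

We cover $\mathcal L_+$ locally and then use compactness. In this subsection $1\le b\le n$.

**Lemma 3** *Let $M^0\in\mathcal L_+$ satisfy $\lambda_b(M^0)\ge\gamma>0$. The members of $\mathcal L_+$ within distance $\gamma/(m+1)$ of $M^0$ are covered by at most $2(m+1)n$ subspaces of dimension at most $b$.*

*Proof* By Auerbach's lemma, $\mathcal L$ has a basis $\{E_i\}$ with $\|E_i\|=1$ such that every coordinate of every $E\in\mathcal L$ is at most $\|E\|$ in absolute value. So each $M$ in question is a convex combination of the at most $2(m+1)$ matrices $M^0\pm\gamma E_i$.

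Work in an orthonormal eigenbasis of $M^0$, with increasing eigenvalues, and partition with $k=b-1$. Then $M^0_{22}\succeq\gamma I$, so $(M^0\pm\gamma E_i)_{22}\succeq0$. Write each of these blocks as a sum of at most $n$ matrices $gg^T$. Now $M_{22}$ is a nonnegative combination of the resulting list, and Lemma 1 applies. □

**Proposition 2** *Suppose that $\gamma>0$ and $\lambda_b(M)\ge\gamma\|M\|$ for all $M\in\mathcal K$. Then $\mathcal K$ is covered by at most*

$$2(m+1)\,n\,\bigl(1+2(m+1)/\gamma\bigr)^{m+1}$$

*subspaces of dimension at most $b$.*

*Proof* By volume comparison in $\mathcal L$, a maximal $\gamma/(m+1)$-separated subset of $\{M\in\mathcal K:\|M\|=1\}$ has at most $(1+2(m+1)/\gamma)^{m+1}$ points. Apply Lemma 3 at each of them. □

Lemma 3 handles nullity at most $b-1$. For the sharp result we must also handle nondegenerate points of nullity $b$.

**Lemma 4** *Let $M^0\in\mathcal L_+$ have nullity $b<n$. Suppose that the only members of $\mathcal L$ whose quadratic form vanishes on $\ker M^0$ are the multiples of $M^0$. Then some neighborhood of $M^0$ in $\mathcal L_+$ has width at most $b$.*

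*Proof* After a congruence, $M^0=\operatorname{Diag}(0_b,I)$. Let $\mathcal L'$ be a complement of $\mathbb RM^0$ in $\mathcal L$. By hypothesis, taking the leading $b\times b$ block is injective on $\mathcal L'$. Hence there is $\kappa$ such that $\|E\|\le\kappa\max_{i\le b}E_{ii}$ for every $E\in\mathcal L'$ whose leading block is positive semidefinite.

Every member of $\mathcal L_+$ near $M^0$ is a positive multiple of $M=M^0+E$, with $E$ small and of this kind. Put $\tau:=\max_{i\le b}E_{ii}$. If $\tau=0$, then $M=M^0$, which coordinate lines cover.

Otherwise we treat the $b$ possible maximizing indices separately and unite the resulting covers. So assume $\tau=E_{bb}>0$. The principal submatrix of $M$ on the indices $b,\dots,n$ has the form

$$M_{22}=\begin{pmatrix}\tau&\tau h^T\\\tau h&I+E'\end{pmatrix},\qquad\|h\|\le\kappa.$$

Write $h=\sum_l\theta_lh_l$ as a convex combination of the vertices of $[-\kappa,\kappa]^{n-b}$. Then

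$$M_{22}=\sum_l\tau\theta_l\begin{pmatrix}1\\h_l\end{pmatrix}\begin{pmatrix}1\\h_l\end{pmatrix}^T+\begin{pmatrix}0&0\\0&I+E''\end{pmatrix},\qquad E''=E'-\tau\sum_l\theta_lh_lh_l^T=O(\|E\|).$$

For small $E$, the matrix $I+E''$ is diagonally dominant with positive diagonal. It is therefore a nonnegative combination of matrices $gg^T$ with $g\in\{e_i,\,e_i\pm e_j\}$. All vectors used come from a fixed finite list, so Lemma 1 applies with $k=b-1$. □

### 3.4 Generic Hessians

**Theorem 2** *Let $m,n\ge1$, and let $\beta(m)$ be the least $b$ with $b(b+1)/2\ge m$.*

(a) *For generic $A\in(\mathbb S^n)^{m+1}$, the cone $\mathcal L_+$ has width at most $\beta(m)$. Hence every generic definite $A$ has a lossless relaxation with LMIs of order at most $\beta(m)+1$.*

(b) *If $n\ge\beta(m)$, there is a nonempty open set of definite tuples for which every lossless relaxation has extension degree at least $\beta(m)+1$.*

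*Proof of* (a). We use the transversality argument behind generic nondegeneracy in SDP [3]. The matrices of nullity $k$ form a manifold. Its tangent space at $M$ consists of the matrices whose quadratic form vanishes on $\ker M$.

For $y$ on the unit sphere of $\mathbb R^{m+1}$, the map $(y,A)\mapsto A(y)$ is a submersion. By the parametric transversality theorem, almost every $A$ has the following property: for every unit vector $y$, the map

$$y^\perp\ni h\longmapsto A(h)|_{\ker A(y)}\tag{6}$$

is onto the space of quadratic forms on $\ker A(y)$. The set of such $A$ is semialgebraic, so its interior also has full measure.

Fix such an $A$ and put $b=\beta(m)$. We may assume $b<n$. Let $A(y)\in\mathcal L_+$ have nullity $k$, where $\|y\|=1$. Then $k(k+1)/2\le m\le b(b+1)/2$, so $k\le b$. If $k<b$, Lemma 3 applies. If $k=b$, then (6) is bijective, and Lemma 4 applies.

Thus every nonzero member of $\mathcal L_+$ has a neighborhood of width at most $b$. Finitely many of these contain the compact set $\{M\in\mathcal L_+:\|M\|=1\}$. So $\mathcal L_+$ has width at most $b$, and Proposition 1 gives the second claim.

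*Proof of* (b). By Theorem 1 it suffices to show $w(A)\ge\beta(m)$ on an open set of definite tuples. For $m=1$ this holds for every definite tuple. Let $m\ge2$, $k:=\beta(m)-1$ and $m_0:=k(k+1)/2+1$. Then $1\le k<n$ and $m_0\le m$.

*An explicit tuple.* Identify $\mathbb R^n$ with the polynomials in $u$ of degree less than $n$, and number the coordinates from $0$. For $0\le j<n-k$, let $g_j(s)$ be the vector of $u^j(u-s)^k$. Set

$$M(s):=\sum_jg_j(s)g_j(s)^T=\sum_{i=0}^{2k}s^iM_i.$$

The range of $M(s)$ consists of the multiples of $(u-s)^k$, and $M_0=\operatorname{Diag}(0_k,I)$. The $(a,a')$ entry of $g_j(s)g_j(s)^T$ is

$$\binom k{a-j}\binom k{a'-j}(-s)^{2k-a-a'+2j}.$$

So, for $2\le i\le2k$, the leading $k\times k$ block of $M_i$ is zero where $a+a'<2k-i$ and nonzero where $a+a'=2k-i$. These blocks are therefore linearly independent.

Choose $M_{2k+1},\dots,M_m$ so that the leading blocks of $M_2,\dots,M_{m_0}$ form a basis of $\mathbb S^k$. Put $A_i^0:=M_i$ for $i\ge1$ and $A_0^0:=M_0-\sum_{i\ge1}M_i$. Then $A^0(\mathbf 1)=M_0$. Adding a small multiple of the combination of $M_2,\dots,M_{m_0}$ whose leading block is $I$ makes this matrix positive definite. Hence $A^0$ and all nearby tuples are definite.

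*The curve persists.* For $A$ near $A^0$ and small $(s,\eta)$, consider

$$A(\mathbf 1)+sA_1+\sum_{i=2}^{m_0}\eta_iA_i.$$

Its multipliers are positive, and its trailing block of order $n-k$ is positive definite. The Schur complement of that block is analytic in $(s,\eta,A)$. At $(0,0,A^0)$ it vanishes and has an invertible derivative in $\eta$.

The implicit function theorem gives matrices $M(s,A)\in\mathcal K$ of nullity $k$, analytic for $s$ in a neighborhood of some interval $[-s_0,s_0]$ and for $A$ near $A^0$. Their kernels are spanned by the columns of an analytic $n\times k$ matrix $N(s,A)$. By uniqueness, $M(s,A^0)=M(s)$ if $s_0$ is small.

*No finite cover exists.* Let $P\in\mathbb R^{k\times n}$ have orthonormal rows. We have $\det PN(s,A)=0$ exactly when the row space of $P$ meets the range of $M(s,A)$ nontrivially. For $A=A^0$, this says that the Wronskian of the $k$ rows, viewed as polynomials, vanishes at $s$. That Wronskian is a nonzero polynomial. Hence

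$$\max_{|s|\le s_0}|\det PN(s,A)|>0$$

for $A=A^0$ and every $P$. Since $P$ ranges over a compact set, the same holds for all $P$ and all $A$ in a neighborhood of $A^0$. By analyticity, each such determinant has finitely many zeros in $[-s_0,s_0]$.

Fix $A$ in this neighborhood. Suppose that finitely many subspaces $V_j$ of dimension at most $k$ cover $\mathcal K$, and enlarge them to dimension $k$. For some $s$, each $V_j$ meets the range of $M(s,A)$ only in $0$. In a decomposition $M(s,A)=\sum_jS_j$ with $S_j\in\mathbb S_+(V_j)$, the range of $S_j$ lies in that intersection. So $M(s,A)=0$, which contradicts $k<n$. □

**Corollary 1** *For generic $A\in(\mathbb S^n)^{m+1}$, the spectrahedral cone $\{y:A(y)\succeq0\}$ has extension degree at most $\beta(m)$. If $A$ is also definite, the same bound holds for $\mathcal C$.*

*Proof* By Theorem 2(a), the first cone equals $\{y:A(y)=\sum_jP_j^TS_jP_j,\ S_j\succeq0\}$, with each $S_j$ of order at most $\beta(m)$. For $\mathcal C$, use Proposition 1. □

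## 4 Instances that need large blocks

The cones in Corollary 1 lie in $\mathbb R^{m+1}$, so one might expect some bound in terms of $m$ to hold for all data. We now disprove this.

We start from a function on a singular plane curve that is a sum of squares only in high degree. We then fit all its translates into one 29-dimensional space of matrices. Finally we translate to infinity, where a representation with small blocks yields a sum of squares of low degree.

Degree growth caused by a singularity goes back to Stengle [26]. The use of symmetry and infinitesimal scales to constrain a lift is in the spirit of [8, 21].

### 4.1 A circle and its tangent

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb T$ be the unit circle, with equation $c(\xi):=|\xi|^2-1=0$, and let $\ell:=\{(1,\tau):\tau\in\mathbb R\}$ be its tangent at $1$. Put $\Gamma:=\mathbb T\cup\{(1,\tau):|\tau|\le1\}$. Since $c=\tau^2$ on $\ell$, we have:

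(T) *If a polynomial vanishes on $\mathbb T$, then its restriction to $\ell$ is divisible by $\tau^2$.*

Fix an integer $D\ge1$ and put $\lambda(\xi):=1+D(1-\xi)$. The complex polynomial $\xi^D\lambda(\xi)$ has value $1$ and derivative $0$ at $\xi=1$. On $\ell$ it therefore equals $1+\tau^2q_0(\tau)$ for a polynomial $q_0$. Define

$$h(\xi):=\xi^D\lambda(\xi)-c(\xi)q_0(\xi_2),\qquad H(\xi,\eta):=\operatorname{Re}\bigl(h(\xi)\overline{h(\eta)}\bigr),\qquad F:=|h|^2.$$

As a polynomial in $(\xi_1,\xi_2)$, the function $h$ has degree at most $D+1$, and $h=1$ on $\ell$. With $\nu:=D(D+1)$,

$$F=1\ \text{ on }\ell,\qquad F(e^{i\theta})=1+\nu|e^{i\theta}-1|^2.\tag{7}$$

**Lemma 5** *Suppose that $F=\sum_lf_l^2$ on $\Gamma$, where the $f_l$ are real polynomials whose restrictions to $\mathbb T$ are trigonometric polynomials of degree at most $N$. Then $N>D/4$.*

*Proof* The identity extends from the segment to all of $\ell$. So each $f_l$ is bounded on $\ell$, hence constant there. Write $f_l(\theta)$ for the restriction to $\mathbb T$. By tangency, $f_l'(0)=0$.

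Put $g:=\sum_lf_l(0)f_l$. From (7) and the Cauchy–Schwarz inequality,

$$g(0)=1,\qquad g'(0)=0,\qquad g''(0)=\nu,\qquad|g(\theta)|\le1+\sqrt\nu\,|e^{i\theta}-1|.$$

Then $q:=(g-1)/(e^{i\theta}-1)$ is a complex trigonometric polynomial of degree at most $N$, with $q(0)=0$ and $|q'(0)|=\nu/2$. Let $|q|$ attain its maximum $\mu$ at $\theta^*\in[-\pi,\pi]$.

Bernstein's inequality gives $|q'|\le N\mu$. Hence $|\theta^*|\ge1/N$, and so $|e^{i\theta^*}-1|\ge2/(\pi N)$. The bound on $g$ now gives $\mu\le\pi N+\sqrt\nu$. Therefore $\nu/2\le\pi N^2+N\sqrt\nu$. As $\pi/16+1/4<1/2$, this forces $N>\sqrt\nu/4>D/4$. □

The kernel $H$ has high degree. On the curve, however, it agrees with a kernel whose translates span at most ten dimensions.

**Lemma 6** *There is a real symmetric polynomial $K(\xi,\eta)$ of total degree at most $2D+2$ such that $K=H$ on $(\mathbb T\cup\ell)^2$ and $K(\xi-t,\eta-t)$ has degree at most three in $t\in\mathbb R^2$.*

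*Proof* Call a polynomial *admissible* if it satisfies the two degree bounds.

*Circle with circle.* Put $\kappa:=1-|\xi-\eta|^2/2$ and $\sigma:=\operatorname{Im}(\xi\bar\eta)$. With $T_D$ the Chebyshev polynomial, define

$$K_0:=\operatorname{Re}\Bigl[\lambda(\xi)\overline{\lambda(\eta)}\,\bigl(T_D(\kappa)+i\sigma\,T_D'(\kappa)/D\bigr)\Bigr].$$

Under a common translation by $t$, the function $\kappa$ is unchanged, while $\sigma$, $\lambda(\xi)$ and $\lambda(\eta)$ are affine in $t$. So $K_0$ is admissible, and it is symmetric. On $\mathbb T\times\mathbb T$ we have $\kappa+i\sigma=\xi\bar\eta$, and the last factor equals $(\xi\bar\eta)^D$. Hence $K_0=H$ there.

*Line with circle.* By (T), there is a polynomial $q$ of degree at most $2D$ such that

$$(H-K_0)((1,\tau),\eta)=\tau^2q(\tau,\eta)\qquad(\eta\in\mathbb T).$$

Put $\delta:=\xi-\eta$. On $\ell\times\mathbb T$,

$$\eta_1=1-\delta_1,\qquad\tau=\delta_2+\eta_2,\qquad\eta_2^2=2\delta_1-\delta_1^2.$$

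These substitutions turn $q$ into $g_0(\delta)+\eta_2g_1(\delta)$ without raising its degree. The polynomial

$$K_1(\xi,\eta):=c(\xi)\bigl(g_0(\xi-\eta)+\eta_2g_1(\xi-\eta)\bigr)$$

is admissible, vanishes for $\xi\in\mathbb T$, and equals $H-K_0$ on $\ell\times\mathbb T$. So

$$K(\xi,\eta):=K_0(\xi,\eta)+K_1(\xi,\eta)+K_1(\eta,\xi)$$

is symmetric and admissible. It agrees with $H$ on $\mathbb T\times\mathbb T$, $\ell\times\mathbb T$ and $\mathbb T\times\ell$.

*Line with line.* Let $e(\tau,\tau')$ be the restriction of $K-H$ to $\ell\times\ell$. By (T) in each argument, $e$ is divisible by $\tau^2\tau'^2$. If $e\ne0$, then $e(\tau-t_2,\tau'-t_2)$ has degree at least four in $t_2$. But $H=1$ on $\ell\times\ell$ and $K$ is admissible, so this degree is at most three. Hence $e=0$. □

### 4.2 The instances

Given $n\ge15$, let $D\ge1$ be the largest integer with $(D+2)(2D+3)\le n$. Then

$$n<(D+3)(2D+5)\le28D^2.\tag{8}$$

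For $s\in\mathbb R^2$, let $v(s)$ be the vector of the $(D+2)(2D+3)$ monomials of degree at most $2D+2$. Put $\chi(\xi):=c(\xi)(\xi_1-1)$. For $t\in\mathbb R^2$, define symmetric matrices $B_t$ and $R_t$ by

$$v(s)^TB_tv(s')=K(s-t,s'-t),\qquad v(s)^TR_tv(s')=\chi(s-t)\,\chi(s'-t)\sum_{|\omega|\le2D-1}s^\omega s'^{\,\omega}.$$

The polynomials vanishing on $t+(\mathbb T\cup\ell)$ are the multiples of $\chi(\cdot-t)$. So $R_t\succeq0$, and its kernel is spanned by the vectors $v(t+\xi)$ with $\xi\in\mathbb T\cup\ell$. By Lemma 6, the form $B_t$ takes the value $|\sum_lc_lh(\xi_l)|^2\ge0$ at the kernel vector $\sum_lc_lv(t+\xi_l)$.

Pad $v$, $B_t$ and $R_t$ with zeros to size $n$. The form $B_t$ is still nonnegative on $\ker R_t$. By Finsler's lemma, for every $t$ and every $\epsilon>0$ there is $\mu$ such that $M:=B_t+\epsilon I+\mu R_t\succeq0$. This matrix satisfies

$$v(t+\xi)^TM\,v(t+\xi)=F(\xi)+\epsilon\|v(t+\xi)\|^2\qquad(\xi\in\Gamma).\tag{9}$$

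Next we count dimensions. By Lemma 6, $B_t$ is a polynomial of degree at most three in $t$, so these matrices span at most 10 dimensions. The coefficients of $\chi(\cdot-t)$, as functions of $t$, are one cubic, two quadratics and some affine functions. All but three of their pairwise products have degree at most four. So the matrices $R_t$ span at most $15+3=18$ dimensions.

Choose a 29-dimensional space $\mathcal L\subseteq\mathbb S^n$ containing $I$ and all $B_t$ and $R_t$. The set

$$\mathcal B:=\{M\in\mathcal L:M\succeq0,\ \operatorname{trace}M=1\}$$

is a compact spectrahedron of dimension 28. Let $A_0,\dots,A_{28}$ be the vertices of a simplex that lies in the affine hull of $\mathcal B$ and contains $\mathcal B$. Then $\mathcal K=\mathcal L_+$. In particular, $A$ is definite, and every matrix $M$ in (9) belongs to $\mathcal K$.

### 4.3 Translating to infinity

We need Puiseux's theorem with parameters [18] in the following form.

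(P) *Given finitely many semialgebraic functions $f(s,\tau)$ on $\mathbb R^2\times(0,1)$, there are an open disc $\Delta$, integers $p\ge1$ and $e\ge0$, and $\rho_0>0$ such that each $\rho^ef(s,\rho^p)$, defined for $0<\rho<\rho_0$, extends analytically to $\Delta\times(-\rho_0,\rho_0)$.*

We recall the reason. There is a nonzero polynomial $\Phi(s,\tau)$ off whose zeros each $f$ is a continuous root of a polynomial with nonvanishing leading coefficient and discriminant. Write $\Phi=\tau^a\Phi_1$ with $\Phi_1(s,0)\not\equiv0$, and center $\Delta$ at a point where $\Phi_1(s,0)\ne0$. Over a small complex polydisc with $\{\tau=0\}$ removed, the roots form a finite unramified covering and grow at most like a power of $1/|\tau|$. Substituting $\tau=\rho^p$ makes them single-valued, and Riemann's extension theorem gives (P).

The difficulty in the next lemma is cancellation. A combination of functions can nearly vanish on the translated curve and leave a leading term of high degree. We control this with Wronskians, a classical tool for bounding cancellation in short sums [27].

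**Lemma 7** *Let $\mathcal U_1,\dots,\mathcal U_r$ be spaces of semialgebraic functions on $\mathbb R^2$, each of dimension at most $d$. For small $\rho>0$ there are points $t(\rho)\in\mathbb R^2$ and vectors $\Psi_j(\rho,\cdot)$ of continuous functions on $\Gamma$ with these properties.*

(i) *For every $\phi\in\mathcal U_j$, the function $\phi(t(\rho)+\cdot)$ on $\Gamma$ is a linear combination of the entries of $\Psi_j(\rho,\cdot)$.*

(ii) *For each $j$, as $\rho\to0$, these entries converge uniformly to linearly independent functions on $\Gamma$.*

(iii) *The limits are restrictions of real polynomials. On $\mathbb T$ they are trigonometric polynomials of degree at most $\binom d2$.*

*Proof* *Step 1: expansions.* Apply (P) to the functions $\phi(s/\tau)$, where $\phi$ runs through bases of the $\mathcal U_j$. This gives analytic functions $\psi(s,\rho)=\rho^e\phi(s/\rho^p)$. For a point $s^*\in\Delta$, to be chosen in Step 3, put $t(\rho):=s^*/\rho^p$. Then

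$$\tilde\psi(\rho,\xi):=\psi(s^*+\rho^p\xi,\rho)=\rho^e\phi(t(\rho)+\xi).$$

This is a power series in $\rho$ whose coefficients are polynomials in $\xi$. It converges uniformly on $\Gamma$ for small $\rho$.

*Step 2: reduced bases.* Let $\mathcal O$ be the ring of convergent real power series in $\rho$, and let $\mathbb F$ be its field of fractions. Let $E$ be the $\mathbb F$-span of some of the $\tilde\psi$, all restricted to $\Gamma$ or all restricted to $\mathbb T$. Let $E^\circ$ consist of the members of $E$ without negative powers of $\rho$, and let $\bar E$ be the real vector space of their constant terms.

Evaluation at a suitable finite set of points is injective on $E$, and it embeds $E^\circ$ in a free $\mathcal O$-module of finite rank. Since $\mathcal O$ is a principal ideal domain, $E^\circ$ has an $\mathcal O$-basis. This is also an $\mathbb F$-basis of $E$, and we call it *reduced*.

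The constant terms of a reduced basis form a basis of $\bar E$. Indeed, a real combination of its members with zero constant term lies in $\rho E^\circ$, so its coefficients vanish.

Let $\Psi_j$ be a reduced basis for the span on $\Gamma$ of the $\tilde\psi$ coming from $\mathcal U_j$. This gives (i), (ii) and the first part of (iii). The restrictions of the limits to $\mathbb T$ lie in $\bar E$, where $E$ is the corresponding span on $\mathbb T$. It remains to bound the degrees in this space.

*Step 3: the choice of $s^*$.* Put $\xi(\theta):=(\cos\theta,\sin\theta)$. By the chain rule and induction,

$$\partial_\theta^a\,\psi(s+\rho^p\xi(\theta),\rho)=\psi^{[a]}(s+\rho^p\xi(\theta),\rho,\theta),$$

where $\psi^{[a]}(s,\rho,\theta)$ is a trigonometric polynomial in $\theta$ of degree at most $a$, with coefficients analytic in $(s,\rho)$.

For any $k$ of the functions $\psi$, the determinant

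$$W(s,\rho,\theta):=\det\bigl(\psi_i^{[a]}\bigr)_{1\le i\le k,\ 0\le a<k}$$

thus has degree at most $\binom k2$ in $\theta$. If $W\not\equiv0$, write $W=\rho^o(W_0(s,\theta)+O(\rho))$ with $W_0\not\equiv0$. There are finitely many such determinants. Choose $s^*$ so that $W_0(s^*,\cdot)\not\equiv0$ for each of them.

The Wronskian in $\theta$ of $\tilde\psi_1,\dots,\tilde\psi_k$ on $\mathbb T$ is $W(s^*+\rho^p\xi(\theta),\rho,\theta)$. If it is nonzero, its leading coefficient in $\rho$ is $W_0(s^*,\theta)$, which has degree at most $\binom k2$.

*Step 4: the degree bound.* Select an $\mathbb F$-basis $\tilde\psi_1,\dots,\tilde\psi_{d'}$ of $E$ from its generators, so that $d'\le d$. Let $E_k$ be the span of the first $k$ of them. The spaces $\bar E_k$ are nested, and $\dim\bar E_k=k$.

Passing to a reduced basis of $E_k$ multiplies the Wronskian by a nonzero element of $\mathbb F$. The constant term of the new Wronskian is the Wronskian of a basis of $\bar E_k$, which is nonzero. By Step 3, it is a real trigonometric polynomial of degree at most $\binom k2$.

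View the complexification of $\bar E_k$ as a space of Laurent polynomials in $e^{i\theta}$. The top exponents of its nonzero members form a set $J_k$ of $k$ integers, and $J_{k-1}\subset J_k$. Choose a basis with distinct top exponents. The Vandermonde determinant shows that its Wronskian has top exponent $\Sigma_k:=\sum_{a\in J_k}a$.

The top exponent of a nonzero real trigonometric polynomial is its degree. Hence $0\le\Sigma_k\le\binom k2$. With $\Sigma_0:=0$, the single element of $J_k\setminus J_{k-1}$ is $\Sigma_k-\Sigma_{k-1}\le\binom k2$. So every member of $\bar E$ has degree at most $\binom d2$. □

### 4.4 The lower bound

**Theorem 3** *For every $n\ge15$, the definite tuple $A\in(\mathbb S^n)^{29}$ of Sect. 4.2 satisfies*

$$\operatorname{sxdeg}(\mathcal C)>n^{1/4}/4.$$

*The same lower bound holds for every lossless relaxation for $A$, and for the compact 28-dimensional spectrahedron $\mathcal B$.*

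*Proof* Let $d:=\operatorname{sxdeg}(\mathcal C)$. Apply Lemma 2 to the map $s\mapsto Q(v(s))$ from $\mathbb R^2$ to $\mathcal C$, and to the functions $z\mapsto y^Tz$ with $y\in\mathcal C^*$. We obtain spaces $\mathcal U_j$ of dimension at most $d$ such that, for every $M\in\mathcal K$, the function $v(s)^TMv(s)$ is a sum of squares of members of $\bigcup_j\mathcal U_j$.

Take $t(\rho)$ and $\Psi_j$ from Lemma 7. Choose $\epsilon(\rho)>0$ so small that $\epsilon(\rho)\|v(t(\rho)+\xi)\|^2\le\rho$ on $\Gamma$. By (9) and Lemma 7(i), there are matrices $G_j(\rho)\succeq0$ with

$$\Bigl|F(\xi)-\sum_j\Psi_j(\rho,\xi)^TG_j(\rho)\Psi_j(\rho,\xi)\Bigr|\le\rho\qquad(\xi\in\Gamma).$$

Integrate over $\Gamma$ with respect to arc length. By Lemma 7(ii), the matrices $\int\Psi_j\Psi_j^T$ have positive definite limits. So the $G_j(\rho)$ are bounded, and they converge along a sequence $\rho\to0$.

In the limit, Lemma 7(iii) shows that $F$ is a sum of squares on $\Gamma$ of real polynomials whose restrictions to $\mathbb T$ have degree at most $\binom d2$. Lemma 5 gives $\binom d2>D/4$. Thus $d\ge2$ and $d^2>D/2$. By (8), $d^4>D^2/4>n/112$, which implies $d>n^{1/4}/4$.

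By Theorem 1 and Proposition 1, every lossless relaxation has extension degree at least $w(A)+1>d$.

For $\mathcal B$ we use two facts from [22, Corollary 1.8 and Proposition 1.6]. A closed convex cone and its dual have the same extension degree, and every convex set $\mathcal B$ satisfies $\operatorname{sxdeg}(\operatorname{cone}\mathcal B)\le\max\{2,\operatorname{sxdeg}(\mathcal B)\}$. Here $\operatorname{cone}\mathcal B=\mathcal K$ is linearly isomorphic to $\mathcal C^*$, so its extension degree is $d$. Since $d\ge2$, the set $\mathcal B$ is not a polytope. Hence $\operatorname{sxdeg}(\mathcal B)\ge2$, and then $\operatorname{sxdeg}(\mathcal B)\ge d$. □

## 5 Conclusions

For definite Hessians, the block order needed to keep the SDP bound for all linear data is exactly $w(A)+1$. It is achieved by the overlapping blocks suggested in [11], with subspaces in place of index sets. For generic data this order is at most $\beta(m)+1$, which is about $\sqrt{2m}$, and this bound is sharp when $n\ge\beta(m)$. For special data the order grows at least like $n^{1/4}$ with $m$ fixed, even though the set to be represented has fixed dimension.

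Several questions remain. The exponent $1/4$ and the dimension 28 are unlikely to be optimal. A degree bound linear in $d$ in Lemma 7 would raise the exponent to $1/2$. On the computational side, a single instance should not need a cover of all of $\mathcal K$. It would be useful to generate the subspaces of Lemma 3 only near the optimal multipliers and to compare the result with the relaxations of [11].

## References

1. Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. **107**, 101–149 (1988)
2. Ahmadi, A.A., Dash, S., Hall, G.: Optimization over structured subsets of positive semidefinite matrices via column generation. Discrete Optim. **24**, 129–151 (2017)
3. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
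4. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
5. Barvinok, A.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
6. Ben-Tal, A., den Hertog, D.: Hidden conic quadratic representation of some nonconvex quadratic optimization problems. Math. Program. **143**, 1–29 (2014)
7. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
8. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. Preprint (2022)
9. Boman, E.G., Chen, D., Parekh, O., Toledo, S.: On factor width and symmetric H-matrices. Linear Algebra Appl. **405**, 239–248 (2005)
10. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Commun. Pure Appl. Math. **73**, 581–608 (2020)
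11. Burer, S., Kim, S., Kojima, M.: Faster, but weaker, relaxations for quadratically constrained quadratic programs. Comput. Optim. Appl. **59**, 27–45 (2014)
12. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
13. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
14. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
15. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. **58**, 109–124 (1984)
16. Kim, S., Kojima, M.: Second order cone programming relaxation of nonconvex quadratic optimization problems. Optim. Methods Softw. **15**, 201–224 (2001)
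17. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
18. Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. **32**, 555–560 (1984)
19. Permenter, F., Parrilo, P.A.: Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. Math. Program. **171**, 1–54 (2018)
20. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
21. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
22. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021). Numbering as in arXiv:2004.04196
23. Scheiderer, C.: Convex hulls of curves in $n$-space. Preprint (2024)
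24. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
25. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080 (2021)
26. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity **12**, 167–174 (1996)
27. Voorhoeve, M., van der Poorten, A.J.: Wronskian determinants and the zeros of certain functions. Indag. Math. **37**, 417–424 (1975)
28. Wang, A.L., Jiang, R.: New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs. arXiv:2101.12141 (2021)
29. Wang, A.L., Kılınç-Karzan, F.: On the tightness of SDP relaxations of QCQPs. Math. Program. **193**, 33–73 (2022)
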